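# The Distortion of Polymatroid Representations of Local Poset Greedoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streit and Garg proved that a *local poset greedoid* on which the greedy algorithm solves every linear optimization has an *aligned* polymatroid representation. Such a representation gives the support of each flat exactly the rank of that flat. We determine how much of this survives under weaker hypotheses. Every local poset greedoid turns out to have a real-valued representation, so the issue is the *distortion*, the factor by which a representation must overestimate the rank of some flat. For every $R\ge4$ and $\varepsilon>0$, we construct an optimistic local poset greedoid of rank $R$ in which every representation gives some flat of rank three a value above $R-\varepsilon$. With a matching upper bound, this shows that the supremum of the distortion in rank $R\ge3$ is exactly $R/3$. If the greedy algorithm is a $\gamma$-approximation for nonnegative weights on a local poset greedoid, then the distortion is at most $2\gamma$, and linear dependence on $\gamma$ is necessary. Finally, alignment can already fail at $\gamma=1+\frac1{R-3}$.

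## 1 Introduction

An algorithm that is always right says a great deal about its inputs, and one may hope that an algorithm that is nearly right says nearly as much. For the greedy algorithm on downward closed families, exact correctness characterizes *matroids*. *Greedoids* [KLS91] drop downward closure, and with it the submodularity of the rank function. *Polymatroid greedoids* [KL85] recover a submodular function, called a *representation*, from which the feasible words can be read.

Streit and Garg [SG24] connect these ideas. They allow real-valued representations, and single out the *aligned* ones, which respect the lattice of flats. They prove that every local poset greedoid on which the greedy algorithm solves all linear optimizations has an aligned representation. They also show that alignment implies a property they call *optimism*, and they give an optimistic local poset greedoid of rank six with no aligned representation.

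This leaves room for two improvements. Optimism and the local poset property might always give a representation that is close to aligned. Or, a nearly correct greedy algorithm might be enough for alignment. We rule out both, and we determine what does remain true.

An aligned representation $\rho$ satisfies $\rho(\kappa(F))=r(F)$ for every flat $F$, where $\kappa(F)$ is the support of $F$ and $r(F)$ is its rank. For optimistic greedoids without loops, these equalities are equivalent to alignment (Proposition 4.1). So we define the *distortion* of a greedoid $\Lambda$ as
$$\delta(\Lambda)\triangleq\inf_\rho\ \max_{r(F)>0}\ \frac{\rho(\kappa(F))}{r(F)},$$
where $\rho$ ranges over all real-valued representations. Read quantitatively, the argument for the example in [SG24] gives distortion at least $9/8$. Our first result forces a flat of rank three to carry almost the rank of the whole greedoid.

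**Main Result 1.** *Let $3\le k<R$ be integers and let $\varepsilon>0$. There is an optimistic local poset greedoid $\Lambda$ of rank $R$ such that:*

1. *Every polymatroid rank function that is at least $R$ on all bases of $\Lambda$ exceeds $R-\varepsilon$ on the support of some flat of rank $k$. In particular, $\delta(\Lambda)\ge(R-\varepsilon)/k$.*
2. *Every minor of $\Lambda$ of rank less than $k$ has an integral representation.*

Integral representations are aligned [SG24, Proposition 4.5]. So the distortion remains linear in the rank even after any finite list of greedoids without aligned representations is forbidden as minors.

Our second result shows that this lower bound is sharp, and relates distortion to the greedy algorithm. Let the *greedy ratio* $\gamma(\Lambda)$ be the worst approximation factor of the greedy algorithm for maximizing a nonnegative linear function over the basic words, with ties broken arbitrarily. The hypothesis of [SG24] is that $\gamma(\Lambda)=1$. Optimism is equivalent to $\gamma(\Lambda)<\infty$ (Lemma 6.1).

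**Main Result 2.** *A greedoid has a real-valued polymatroid representation if and only if it has the local poset property. Every local poset greedoid $\Lambda$ of rank $R\ge1$ satisfies*
$$\delta(\Lambda)\le\max\{1,R/3\}\qquad\text{and}\qquad\delta(\Lambda)\le2\gamma(\Lambda).$$

The "only if" direction is due to Korte and Lovász [KL85]. The converse shows that the greedy hypothesis in [SG24] is needed only for alignment. Combining our first two results gives the following.

**Corollary 1.1.** *Let $R\ge3$ be an integer.*

1. *The supremum of $\delta$ over local poset greedoids of rank $R$ is exactly $R/3$, and it is the same over the optimistic ones.*
2. *The supremum of $\delta$ over local poset greedoids of any rank with greedy ratio at most $R$ lies between $R/3$ and $2R$.*

Finally, an approximate hypothesis cannot give the exact conclusion.

**Main Result 3.** *For every $R\ge4$ there is a local poset greedoid of rank $R$ with greedy ratio $1+\frac1{R-3}$ and no aligned representation. Every local poset greedoid of rank $R$ with greedy ratio less than $1+\frac1{R-2}$ has one.*

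The second sentence follows from [SG24], because so small a ratio must equal one. We do not settle the ratio $1+\frac1{R-2}$ itself, nor the best constant in Corollary 1.1(2).

### 1.1 Organization

Sections 2 and 3 cover earlier work and preliminaries. Section 4 constructs a representation of every local poset greedoid and proves the upper bound $R/3$. Section 5 proves Main Result 1, with the statement about minors deferred to Appendix A. Section 6 studies the greedy ratio and completes Main Results 2 and 3.

## 2 Related Work

Korte and Lovász introduced integral polymatroid greedoids and proved that they have the local poset property [KL85]. Greedoids on which the greedy algorithm is exact were characterized in [KL84, Goe86]. Alignment, optimism, and the theorem whose limits we study come from [SG24]. The sequel [SG26] gives approximation algorithms for *strong* polymatroid greedoids, which are aligned.

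The closest earlier examples are a greedoid of Korte and Lovász [KL88] and its optimistic variant in [SG24, Appendix B]. There, two flats share more letters than one submodular inequality permits. Main Result 3 uses the same kind of obstruction, arranged so that the greedy algorithm loses at most one letter. We know of no earlier example with unbounded distortion.

Main Result 1 draws on several classical ideas. Interval greedoids can be described by labelled semimodular lattices [Cra84]. Our labels are modular cuts [Cra65] of a matroid defined by counting conditions, in the manner of [Edm70]. The fact that different extensions of a matroid can be incompatible underlies the theory of sticky matroids [HW17, Csi19], and our example is a quantitative instance of it. Summing marginal returns along a nested sequence of sets is familiar from Csirmaz's lower bound for secret sharing [Csi97]. Reducing a greedy ratio to zero-one weights is standard [KH78].

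## 3 Preliminaries

We use the notation of [SG24]. All alphabets $\Sigma$ are finite, and we write $X+y=X\cup\{y\}$ and $X-y=X\setminus\{y\}$.

### 3.1 Polymatroids

A *polymatroid rank function* $\rho:2^\Sigma\to\mathbb R$ is monotone and submodular, with $\rho(\varnothing)=0$. The marginal return $(\rho/X)(Y)\triangleq\rho(X\cup Y)-\rho(X)$ is nonincreasing in $X$. A set $X$ is *closed* if $(\rho/X)(y)>0$ for all $y\notin X$.

We use two standard constructions. If $f$ is a polymatroid rank function, then so is $X\mapsto\min_{Y\subseteq X}\big(f(Y)+|X\setminus Y|\big)$ [Edm70]. And if $Z$ and $F_x$, for $x\in\Sigma$, are elements of a semimodular lattice with rank function $r$, then
$$X\mapsto r\Big(Z\sqcup\bigsqcup_{x\in X}F_x\Big)-r(Z)\tag{1}$$
is a polymatroid rank function, because $r$ is monotone and submodular.

### 3.2 Greedoids

A *greedoid* $\Lambda$ is a nonempty, prefix-closed language of words without repeated letters that satisfies *exchange*: if $\alpha,\beta\in\Lambda$ and $|\alpha|>|\beta|$, then $\beta x\in\Lambda$ for some letter $x$ of $\alpha$. The *support* $\tilde\alpha$ is the set of letters of $\alpha$. Words of $\Lambda$ and their supports are *feasible*, and subsets of feasible sets are *subfeasible*. A *loop* is a letter in no feasible set.

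By exchange, if $A\subseteq B$ are feasible, then every feasible word on $A$ extends to one on $B$. So a word without repeated letters is feasible exactly when all its prefixes have feasible supports.

The longest words are *basic*, their supports are *bases*, and their length $R\ge1$ is the rank of $\Lambda$. We write $r(X)$ and $b(X)$ for the largest sizes of a feasible and a subfeasible subset of $X$, respectively. The contraction by $\alpha\in\Lambda$ is $\Lambda/\alpha=\{\beta\mid\alpha\beta\in\Lambda\}$. A *minor* is a contraction restricted to a subalphabet.

A *flat* $[\alpha]$ is the class of feasible words having the same contraction as $\alpha$. These words, and their supports, *span* the flat. We put $[\alpha]\sqsubseteq F$ if $\alpha$ extends to a word spanning $F$. The *flat support* $\kappa(F)$ is the union of the sets spanning $F$, and $\Gamma[\alpha]=\{x\mid\alpha x\in\Lambda\}$ is the set of *continuations*.

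**Definition 3.1.** A greedoid has the *local poset property* if $A\cup A'$ and $A\cap A'$ are feasible whenever $A$ and $A'$ are feasible subsets of a common feasible set. It is *optimistic* if, for every basic word, every non-loop is a continuation of some prefix of that word.

Local poset greedoids are interval greedoids, for which the following facts are standard [KLS91, BZ92].

- The flats form a semimodular lattice, in which $r(F)$ is the length of the words spanning $F$.
- All maximal feasible subsets of a set $X$ span the same flat $[X]$, and $X\subseteq Y$ implies $[X]\sqsubseteq[Y]$.
- We have $[\kappa(F)]=F$, and $F\sqsubseteq F'$ if and only if $\kappa(F)\subseteq\kappa(F')$.

In particular, a feasible set $A$ lies in $\kappa(F)$ if and only if $[A]\sqsubseteq F$.

Put $N(F)\triangleq\kappa(F)\cup\Gamma(F)$. Part 2 of the next lemma is a case of the Forking Lemma of [SG24].

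**Lemma 3.2.** *Let $\Lambda$ be a local poset greedoid.*

1. *The sets $\kappa(F)$ and $\Gamma(F)$ are disjoint.*
2. *If $F\sqsubseteq F'$, then $N(F)\subseteq N(F')$.*
3. *If $\Lambda$ is optimistic, then every $x\in N[\alpha]$ is a continuation of a prefix of $\alpha$, possibly $\alpha$ itself.*

*Proof.* Let $A$ span $F$, and let $x\in\Gamma(F)$. The feasible set $A+x$ is too large to lie in $\kappa(F)$, which gives 1.

For 2, extend $A$ to a set $A'$ spanning $F'$. If $x\notin\Gamma(F')$, then $[A+x]\sqsubseteq[A'+x]=F'$, so $x\in\kappa(F')$.

For 3, extend $\alpha$ to a basic word and apply optimism. If $x\in\kappa[\alpha]$, then by 1 the prefix obtained is shorter than $\alpha$. Otherwise $\alpha$ itself works. ∎

Fix a basic word $e_1\ldots e_R$, and let $A_j=\{e_1,\ldots,e_j\}$ and $Z_j=[A_j]$. Say that a flat $F$ *absorbs* the index $j$ if $Z_j\sqsubseteq F\sqcup Z_{j-1}$.

**Lemma 3.3.** *In a local poset greedoid, each flat $F$ absorbs exactly $r(F)$ indices. Consequently, $b(\kappa(F))=r(F)$.*

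*Proof.* The sequence $r(F\sqcup Z_j)$ rises from $r(F)$ to $R$ in $R$ steps. By submodularity each step is $0$ or $1$, and the zero steps are the absorbed indices. If $e_j\in\kappa(F)$, then $A_j\subseteq\kappa(F\sqcup Z_{j-1})$, so $j$ is absorbed. Hence no basis has more than $r(F)$ letters in $\kappa(F)$. ∎

## 4 Polymatroid Representations

A polymatroid rank function $\rho$ is a *representation* of $\Lambda$ if
$$\Lambda=\{x_1\ldots x_\ell\mid\rho(\{x_1,\ldots,x_i\})=i\text{ for all }i\le\ell\}.$$
Every greedoid with a representation has the local poset property ([KL85]; see [SG24, Proposition 4.3] for real values).

### 4.1 Alignment and Distortion

A representation is *aligned* if there is an order-preserving and cover-preserving map $\varphi$ from the flats to the closed sets such that $\tilde\alpha\subseteq\varphi[\alpha]$ and $\rho(\varphi[\alpha])=|\alpha|$ for all $\alpha\in\Lambda$.

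**Proposition 4.1.** *An aligned representation satisfies $\rho(\kappa(F))=r(F)$ for all flats $F$. Conversely, if $\Lambda$ is optimistic and has no loops, then every representation satisfying these equalities is aligned.*

*Proof.* The first statement follows from $\tilde\alpha\subseteq\kappa[\alpha]\subseteq\varphi[\alpha]$.

For the second, let $A$ span $F$ and let $x\notin\kappa(F)$. By optimism and Lemma 3.2(2), $x$ is a continuation of some feasible superset of $A$. Hence $\rho(\kappa(F)+x)\ge\rho(A+x)\ge r(F)+1$. So $\kappa(F)$ is closed, and when $F'$ covers $F$, no closed set lies strictly between $\kappa(F)$ and $\kappa(F')$. Take $\varphi=\kappa$. ∎

### 4.2 Every Local Poset Greedoid Has a Representation

The next proposition reduces both of our upper bounds to finding a small polymatroid rank function that dominates $b$.

**Proposition 4.2.** *Let $\Lambda$ be a local poset greedoid, and let $f$ be a polymatroid rank function with $f(X)\ge|X|$ for all subfeasible $X$. For every $\varepsilon>0$, there is a representation $\rho$ of $\Lambda$ with $\rho\le f+\varepsilon$. In particular, taking $f(X)=|X|$, the greedoid has a representation.*

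*Proof.* Define
$$d(X)=\begin{cases}|X|-r(X),&\text{if $X$ is subfeasible},\\-3^{|X|},&\text{otherwise.}\end{cases}$$
To see that $d$ is submodular, let $X$ and $Y$ be incomparable. Suppose first that $X\cup Y$ is subfeasible. Take largest feasible sets $A\subseteq X$ and $A'\subseteq Y$. Their union and intersection are feasible, so $r(X\cup Y)+r(X\cap Y)\ge r(X)+r(Y)$, as required. Otherwise, with $u=|X\cup Y|$,
$$d(X)+d(Y)\ge-2\cdot3^{u-1}\ge u-3^u\ge d(X\cap Y)+d(X\cup Y).$$

Since $|d|\le3^{|\Sigma|}$, the function $\rho_0(X)=|X|+3^{-|\Sigma|-1}d(X)$ is monotone, and hence a polymatroid rank function. It equals $|X|$ on feasible sets, exceeds $|X|$ on the other subfeasible sets, and is less than $|X|$ elsewhere.

Let $\mu(X)=\min_{Y\subseteq X}(f(Y)+|X\setminus Y|)$. Then $\mu\le f$ and $\mu(X)\le|X|$, with $\mu(X)=|X|$ on subfeasible sets. So for $0<t\le1$, the function $\rho=(1-t)\mu+t\rho_0$ satisfies $\rho(X)=|X|$ exactly on the feasible sets. It is therefore a representation, and $\rho\le f+\varepsilon$ when $t$ is small. ∎

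### 4.3 Flats of Rank at Most Two

**Proposition 4.3.** *Every local poset greedoid of rank $R$ has $\delta(\Lambda)\le\max\{1,R/3\}$.*

*Proof.* Suppose $x$ lies in the support of some flat of rank at most two. We claim that there is a least such flat $F_x$. If $\{x\}$ is feasible, take $F_x=[\{x\}]$. Otherwise every such flat is spanned by a pair $\{a,x\}$. If $\{a,x\}$ and $\{a',x\}$ spanned different flats, then $[\{a,a',x\}]$ would have rank three. So $\{a,a',x\}$ would be feasible, and the local poset property would make $\{x\}$ feasible. This proves the claim.

For all other letters, let $F_x$ be the top flat. Put $f(X)=r(\bigsqcup_{x\in X}F_x)$. A subfeasible set $X$ lies in the support of this join, so $f(X)\ge|X|$ by Lemma 3.3. Moreover, $f(\kappa(F))\le r(F)$ when $r(F)\le2$, and $f\le R$ everywhere. Apply Proposition 4.2. ∎

## 5 Optimistic Greedoids of Extremal Distortion

We now prove Main Result 1. We first show how to add letters to a matroid so as to obtain an optimistic local poset greedoid. The condition needed concerns one letter at a time, whereas a representation must accommodate all letters at once. The lower bound comes from this difference.

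### 5.1 Greedoids from Modular Cuts

Let $M$ be a loopless matroid of rank $R$ on a set $P$, with rank function $r_M$ and span operator $\sigma$. For closed sets $G,G'\supseteq Z$, put
$$\Delta(G,G'\mid Z)\triangleq r_M(G)+r_M(G')-r_M(G\cup G')-r_M(Z).$$
By submodularity, this is nondecreasing in both $G$ and $G'$.

**Definition 5.1.** An upward closed family $\mathcal U$ of closed sets, with $P\in\mathcal U$ and $\varnothing\notin\mathcal U$, is *admissible* if the following holds. Whenever $G,G'\in\mathcal U$ contain a closed set $Z\notin\mathcal U$, we have $\Delta(G,G'\mid Z)\ge1$, and in the case of equality some cover of $Z$ belongs to $\mathcal U$.

The inequality says that $\mathcal U$ is a modular cut. For $p\in P$, the family $\mathcal U_p$ of closed sets containing $p$ is admissible, since both $G$ and $G'$ contain the cover $\sigma(Z+p)$ of $Z$.

Let $\Sigma\supseteq P$, and choose an admissible family $\mathcal U_x$ for each $x\in\Sigma\setminus P$. Put $K(Z)=\{x\in\Sigma\mid Z\in\mathcal U_x\}$. Let $\Lambda$ consist of the words $x_1\ldots x_\ell$ for which there is a chain of covers $\varnothing=Z_0\prec\cdots\prec Z_\ell$ of closed sets with
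$$x_j\in K(Z_j)\setminus K(Z_{j-1})\qquad(1\le j\le\ell).$$

**Lemma 5.2.** *The language $\Lambda$ is an optimistic local poset greedoid of rank $R$. Its flats correspond to the closed sets $Z$ of $M$, and the flat of $Z$ has rank $r_M(Z)$ and support $K(Z)$.*

*Proof.* We first claim that $Z_\ell$ is the least closed set $G$ with $x_1,\ldots,x_\ell\in K(G)$. By induction, any such $G$ contains $Z_{\ell-1}$. If $G$ did not contain $Z_\ell$, then $\Delta(G,Z_\ell\mid Z_{\ell-1})=0$, contrary to the admissibility of $\mathcal U_{x_\ell}$. So $Z_\ell$ depends only on the support $A$ of the word, and we denote it by $Z_A$.

*Exchange.* The language is prefix-closed and repeats no letter. It also has the following property.

> $(\dagger)$ If $A$ is feasible and a feasible word $\beta$ has a letter outside $K(Z_A)$, then the first such letter is a continuation of every feasible word on $A$.

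Indeed, let $x_j$ be that letter, and let $Z_0\prec Z_1\prec\cdots$ be the chain of $\beta$. By the claim, $Z_{j-1}\subseteq Z_A$, while $Z_j\not\subseteq Z_A$. So $\sigma(Z_A\cup Z_j)$ covers $Z_A$ and lies in $\mathcal U_{x_j}$. If $|\beta|>|A|$, then such a letter exists, again by the claim. Thus $\Lambda$ is a greedoid.

*Flats and optimism.* Every closed set arises as $Z_A$ for an independent set $A\subseteq P$. The contraction by a word on $A$ depends only on $Z_A$. It also determines $Z_A$, because $p\in P$ is a continuation exactly when $p\notin Z_A$. This gives the correspondence between flats and closed sets.

Given $x\in K(Z)$, take a chain of covers from $\varnothing$ to $Z$. Label the step entering $\mathcal U_x$ by $x$, and label the other steps by elements of $P$. This shows that the flat support is all of $K(Z)$. Finally, the chain of a basic word enters every $\mathcal U_x$ at some step, which gives optimism.

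*Unions.* Let $A$ and $A'$ be feasible subsets of a feasible set $B$. Repeated use of $(\dagger)$ gives a feasible set $C$ with $A\subseteq C\subseteq A\cup A'\subseteq K(Z_C)$. A word on $C$ extends to one on $B$, so no letter of $B\setminus C$ lies in $K(Z_C)$. Hence $C=A\cup A'$. By the claim, $Z_{A\cup A'}=\sigma(Z_A\cup Z_{A'})$.

*Intersections.* Now let $C$ be a maximal feasible subset of $A\cap A'$, and suppose $C\ne A\cap A'$. Extend a word on $C$ towards one on $A$, stopping just after the first new letter $x$ that lies in $A'$. The resulting feasible set $A''$ has $A''\cap A'=C+x$, and $x\notin K(Z_C)$. By the previous paragraph,
$$\Delta(Z_{A''},Z_{A'}\mid Z_C)=|A''|+|A'|-|A''\cup A'|-|C|=1.$$
Admissibility of $\mathcal U_x$ makes $C+x$ feasible, a contradiction. ∎

### 5.2 A Matroid from a Graph of Large Girth

Fix $3\le k<R$ and $\varepsilon>0$, and put $d=R+\lceil R^2/\varepsilon\rceil$. Finite $d$-regular graphs of arbitrarily large girth exist [ES63]. Passing to a bipartite double cover, we obtain a $d$-regular bipartite graph $H$ of girth greater than $4R$.

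Call the nodes on one side *sites* and those on the other side *blocks*. There are equally many of each. We identify a block with the set of its $d$ adjacent sites. By the girth condition, **every subgraph of $H$ with at most $2R$ blocks is a forest**.

Give each site $v$ its own set $P_v$ of $k$ elements, and let $P=\bigcup_vP_v$. A *cluster* is a nonempty connected subgraph of $H$ that contains all $d$ edges at each of its blocks. In particular, a single site is a cluster. For a cluster $T$, let $P_T$ be the union of $P_v$ over its sites, and put
$$c(T)=k+(\text{the number of blocks of }T).$$
Call $X\subseteq P$ *independent* if $|X|\le R$ and $|X\cap P_T|\le c(T)$ for every cluster $T$. A cluster attaining equality is *$X$-tight*. It has at most $R-k$ blocks.

**Lemma 5.3.** *The independent sets form a loopless matroid $M$. If $X$ is independent and $|X|<R$, then $P_v\subseteq\sigma(X)$ if and only if $v$ lies in an $X$-tight cluster.*

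*Proof.* Suppose two $X$-tight clusters meet. Their union is a tree, so their intersection is also a cluster. Both $c(T)$ and $|X\cap P_T|$ are modular on such a pair, so the union is tight. Hence the maximal $X$-tight clusters $T_1,\ldots,T_m$ are disjoint. Put $Q=\bigcup_iP_{T_i}$.

If $|X|<R$ and $p\notin X$, then $X+p$ is dependent exactly when $p\in Q$. So if $X'$ is independent and no element of $X'\setminus X$ augments $X$, then
$$|X'|\le\sum_ic(T_i)+|X'\setminus Q|\le|X\cap Q|+|X\setminus Q|=|X|.$$
Thus $M$ is a matroid, and $\sigma(X)=X\cup Q$. The last statement follows, since $P_v\subseteq X$ makes the cluster $\{v\}$ tight. ∎

**Lemma 5.4.** *Let $w_1,\ldots,w_j$ be distinct blocks containing a site $v$, where $j\le R-k$. Choose any $u_i\in w_i-v$ and $p_i\in P_{u_i}$. Then $P_v\cup\{p_1,\ldots,p_j\}$ is independent, and $\sigma(P_v+p_i)$ contains $P_u$ for every $u\in w_i$.*

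*Proof.* Only a cluster $T$ with fewer than $R$ blocks could violate independence. The union of such a cluster with all edges at $w_1,\ldots,w_j$ is a forest. If $v\in T$, then $u_i\in T$ forces $w_i\in T$. If $v\notin T$, then $T$ contains at most one of the distinct sites $u_i$. In both cases the bound $c(T)$ holds.

The cluster whose only block is $w_i$ has $c=k+1$ and contains the independent set $P_v+p_i$ of that size. This gives the second statement. ∎

In particular, $M$ has rank $R$. By Lemma 5.3, each $P_v$ is a closed set of rank $k$.

**Lemma 5.5.** *Let $Z$ be closed, and let $u$ and $v$ be sites of a block $w$. Put $Z_u=\sigma(Z\cup P_u)$ and $Z_v=\sigma(Z\cup P_v)$. If $Z_u$ and $Z_v$ are incomparable, then*
$$r_M(Z_u)=r_M(Z_v)=r_M(Z)+k\qquad\text{and}\qquad\Delta(Z_u,Z_v\mid Z)=k-1.$$

*Proof.* Both sets have rank less than $R$. Extend a basis $X$ of $Z$ to bases $X\cup Y_u$ of $Z_u$ and $X\cup Y_v$ of $Z_v$, with $Y_u\subseteq P_u\setminus X$ and $Y_v\subseteq P_v\setminus X$.

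By Lemma 5.3, there is an $(X\cup Y_u)$-tight cluster $T_u$ containing $u$. It avoids $v$, because $P_v\not\subseteq Z_u$, and so it also avoids $w$. Choose $T_v$ symmetrically. The union $T$ of $T_u$, $T_v$ and the edges at $w$ is a cluster with at most $2R$ blocks, and hence a tree. So $T_u$ and $T_v$ are disjoint, and
$$c(T)=c(T_u)+c(T_v)-k+1.$$

Choose $p\in P_v\setminus Z_u$. The set $(X\cup Y_u)+p$ is independent. It has $c(T_u)$ elements in $P_{T_u}$ and $c(T_v)-|Y_v|+1$ elements in $P_{T_v}$. Comparing with $c(T)$ gives $|Y_v|\ge k$. Thus $|Y_v|=k$, and symmetrically $|Y_u|=k$.

Finally, $P_v\subseteq\sigma(P_u+p)$ by Lemma 5.4, so $r_M(Z_u\cup Z_v)=r_M(Z)+k+1$. ∎

### 5.3 The Lower Bound

For every nonempty set $J$ of sites contained in a block, add a letter $x_J$ with
$$\mathcal U_{x_J}=\{Z\text{ closed}\mid P_u\subseteq Z\text{ for some }u\in J\}.$$

**Lemma 5.6.** *Each family $\mathcal U_{x_J}$ is admissible.*

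*Proof.* Let $G,G'\in\mathcal U_{x_J}$ contain $Z\notin\mathcal U_{x_J}$. In the notation of Lemma 5.5, we have $G\supseteq Z_u$ and $G'\supseteq Z_v$ for some $u,v\in J$. Hence $\Delta(G,G'\mid Z)\ge\Delta(Z_u,Z_v\mid Z)$.

If $Z_u$ and $Z_v$ are incomparable, the right side is $k-1\ge2$. If instead $Z_u\subseteq Z_v$, say, the right side is $r_M(Z_u)-r_M(Z)\ge1$. In the case of equality, $Z_u\in\mathcal U_{x_J}$ covers $Z$. ∎

*Proof of Main Result 1.* Let $\Lambda$ be the greedoid given by Lemmas 5.2 and 5.6. For each site $v$, it has a flat of rank $k$ with support
$$K_v=P_v\cup\{x_J\mid v\in J\}.$$
Let $f$ be a polymatroid rank function that is at least $R$ on every basis. Towards a contradiction, suppose $f(K_v)\le R-\varepsilon$ for all $v$. Call an edge $vw$ of $H$ *bad* if
$$(f/K_v)(x_J)<\varepsilon/R\quad\text{for some nonempty }J\subseteq w-v.$$

We first show that each site $v$ has fewer than $R-k$ bad edges. Otherwise, take bad edges $vw_1,\ldots,vw_{R-k}$ with witnesses $J_1,\ldots,J_{R-k}$, and choose elements $p_i$ as in Lemma 5.4. By that lemma, the sets $\sigma(P_v\cup\{p_1,\ldots,p_j\})$ form a chain of covers. The $j$th set contains $P_u$ for all $u\in w_j$, while the previous one contains no element of $P_u$ for $u\in w_j-v$. So $B=P_v\cup\{x_{J_1},\ldots,x_{J_{R-k}}\}$ is a basis of $\Lambda$. But then
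$$R\le f(B)\le f(K_v)+\sum_j(f/K_v)(x_{J_j})<(R-\varepsilon)+\varepsilon,$$
which is impossible.

There are as many blocks as sites, so some block $w$ has fewer than $R$ bad edges. Let $v_1,\ldots,v_n$ be the sites joined to $w$ by edges that are not bad. Then $n-1\ge d-R\ge R^2/\varepsilon$.

Put $y_j=x_{\{v_1,\ldots,v_j\}}$. All these letters lie in $K_{v_1}$. For $j<n$, the letters $y_{j+1},\ldots,y_n$ lie in $K_{v_{j+1}}$, and $\{v_1,\ldots,v_j\}\subseteq w-v_{j+1}$. Therefore
$$f(K_{v_1})\ge\sum_{j=1}^{n-1}\big(f/\{y_{j+1},\ldots,y_n\}\big)(y_j)\ge\sum_{j=1}^{n-1}(f/K_{v_{j+1}})(y_j)\ge(n-1)\frac{\varepsilon}{R}\ge R.$$
This contradiction proves part 1. Part 2 is proved in Appendix A. ∎

## 6 Distortion and the Greedy Algorithm

Given weights $w:\Sigma\to\mathbb R_{\ge0}$, a *greedy run* starts from the empty word and repeatedly appends a continuation of maximum weight until the word is basic. The greedy ratio $\gamma(\Lambda)$ is the least $\gamma\ge1$ such that, for every $w$ and every run, the heaviest basis weighs at most $\gamma$ times the output. It is $\infty$ if there is no such $\gamma$.

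All bases have the same size, so weights can be shifted by a constant. Hence $\gamma(\Lambda)=1$ exactly when the greedy algorithm solves every linear optimization over the basic words.

### 6.1 The Greedy Ratio

**Lemma 6.1.** *Let $\Lambda$ be a greedoid of rank $R$.*

1. *The greedy ratio is determined by zero-one weights.*
2. *If $\Lambda$ is optimistic, then $\gamma(\Lambda)\le R$. Otherwise $\gamma(\Lambda)=\infty$.*
3. *If $R\ge3$ and $\gamma(\Lambda)>1$, then $\gamma(\Lambda)\ge1+\frac1{R-2}$.*

*Proof.* The weighting $w$ is a nonnegative combination of the indicators of its upper level sets. A greedy run for $w$ is a greedy run for each of these indicators, which gives 1.

Under optimism, a heaviest non-loop is a continuation at some step of every run. The letter chosen at that step is equally heavy, so $\gamma(\Lambda)\le R$. If optimism fails for a non-loop $y$ and a basic word, then that word is a greedy run of weight zero for the indicator of $\{y\}$. This gives 2.

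For 3, some run for the indicator of a set $T$ collects fewer than $b(T)$ letters of $T$. If $T$ contained a basis, exchange would supply a continuation in $T$ at every step. So $b(T)\le R-1$, and the ratio is at least $(R-1)/(R-2)$. ∎

The following lemma converts a bound on the greedy ratio into a bound on $b$.

**Lemma 6.2.** *Let $\Lambda$ be a local poset greedoid with finite greedy ratio $\gamma$. If $Z\sqsubseteq G$ are flats and $T\subseteq\kappa(G)\setminus N(Z)$, then $b(T)\le\gamma\cdot(r(G)-r(Z))$.*

*Proof.* Use the indicator of $T$ as the weighting. By Lemma 3.2(2), no letter of $T$ is a continuation of a flat below $Z$. So a greedy run may begin with a word spanning $Z$, which uses $r(Z)$ letters of $\kappa(G)\setminus T$. By Lemma 3.3, the run then collects at most $r(G)-r(Z)$ letters of $T$. The optimum is $b(T)$. ∎

### 6.2 A Representation from an Approximate Greedy Algorithm

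Throughout this subsection, $\Lambda$ is a local poset greedoid with finite greedy ratio $\gamma$. In particular, it is optimistic.

We build a basis in layers, as in breadth-first search. Put $B_0=\varnothing$. While $B_{i-1}$ is not a basis, choose a maximal set $E_i\subseteq\Gamma[B_{i-1}]$ for which $B_i=B_{i-1}\cup E_i$ is feasible. Let $B_h$ be the final basis, and put $C_i=[B_i]$. By the local poset property, every set between $B_{i-1}$ and $B_i$ is feasible. By maximality and Lemma 3.2(2),
$$\Gamma(C_{i-1})\subseteq\kappa(C_i).\tag{2}$$

List $B_h$ layer by layer as $e_1\ldots e_R$, and let $A_j=\{e_1,\ldots,e_j\}$ and $Z_j=[A_j]$. For a non-loop $x$, define
$$s(x)=\min\{j\mid x\in N(Z_j)\},\qquad t(x)=\min\{j\mid x\in\kappa(Z_j)\}.$$
Then $x\in\Gamma(Z_j)$ exactly when $s(x)\le j<t(x)$, and optimism gives $s(x)<t(x)$. The set $A_{t(x)-1}+x$ is thus a feasible subset of $\kappa(Z_{t(x)})$ of full size, so
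$$[A_{t(x)-1}+x]=Z_{t(x)}.\tag{3}$$

For $X\subseteq\Sigma$, let $D(X)$ be the set of letters $e_j$ such that $j\in\{s(x),t(x)\}$ for some non-loop $x\in X$. Define
$$G_i(X)=C_i\sqcup\bigsqcup_{x\in X\cap\Gamma(C_i)}[B_i+x],\qquad m_i(X)=r(G_i(X))-r(C_i),$$
and put
$$g(X)=|D(X)|+\sum_{i=0}^hm_i(X).$$
The first term is a coverage function, and each $m_i$ has the form (1). So $g$ is a polymatroid rank function. Note that $m_h=0$.

**Lemma 6.3.** *For every flat $F$, we have $g(\kappa(F))\le2r(F)$.*

*Proof.* For $i<h$, the flat $G_i(\kappa(F))$ lies below $F\sqcup C_i$. By (2), it also lies below $C_{i+1}$. Submodularity gives
$$m_i(\kappa(F))\le\big(r(C_{i+1})-r(C_i)\big)-\big(r(F\sqcup C_{i+1})-r(F\sqcup C_i)\big).$$
These bounds sum to $R-(R-r(F))=r(F)$.

By Lemma 3.3, it remains to show that $F$ absorbs $j$ whenever $e_j\in D(\kappa(F))$. Let $x\in\kappa(F)$. For $j=t(x)$, this follows from (3).

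Now let $j=s(x)\ge1$, and put $G=F\sqcup Z_{j-1}$. Suppose $j$ is not absorbed, so that $e_j\notin\kappa(G)$. Extend $e_1\ldots e_{j-1}$ to a word spanning $G$. By Lemma 3.2(3), $x$ is a continuation of a prefix of this word, with support $S$. Since $x\notin N(Z_{j-1})$, we have $S\supseteq A_{j-1}$.

The letter $e_j$ lies in $N(Z_{j-1})\subseteq N[S+x]$, but not in $\kappa[S+x]\subseteq\kappa(G)$. So $S+x+e_j$ is feasible. It contains the feasible sets $S+x$ and $A_j+x$, whose intersection $A_{j-1}+x$ is therefore feasible. This contradicts $s(x)=j$. ∎

**Lemma 6.4.** *For every $X\subseteq\Sigma$, we have $b(X)\le\gamma\,g(X)$.*

*Proof.* Partition the non-loops of $X$ into $X_0=\{x\mid s(x)=0\}$ and the sets $X_i=\{x\mid e_{s(x)}\in E_i\}$ for $1\le i\le h$. Each $X_i$ lies in $N(C_i)$, and hence in $\kappa(G_i(X))$. In particular, $b(X_0)\le m_0(X)$ by Lemma 3.3.

Fix $i\ge1$, and consider the feasible set $B=B_i\setminus(D(X)\cap E_i)$. We claim that $X_i$ is disjoint from $N[B]$. Suppose $x\in X_i\cap N[B]$, and write $s=s(x)$ and $t=t(x)$. By Lemma 3.2(3), there is a feasible set $S\subseteq B$ with $x\in\Gamma[S]$.

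There is also a feasible set $W\supseteq B\cup A_s$ with $x\in\Gamma[W]$. If $x\in\Gamma(C_i)$, take $W=B_i$. Otherwise $e_t\in D(X)\cap E_i$, and we take $W=B_i-e_t$. This set contains $B$ and $A_{t-1}\supseteq A_s$, so $x\in N[W]$. If $x$ were in $\kappa[W]$, then (3) would give $e_t\in\kappa[W]$, although $e_t\in\Gamma[W]$. Thus $x\in\Gamma[W]$.

The feasible sets $S$, $A_s$, $S+x$ and $A_s+x$ all lie in the feasible set $W+x$. By the local poset property, $S\cap A_s$ is feasible and has $x$ as a continuation. But $e_s\notin B$, so $S\cap A_s\subseteq A_{s-1}$. Hence $x\in N(Z_{s-1})$, contrary to the definition of $s$. This proves the claim.

Applying Lemma 6.2 to $[B]\sqsubseteq G_i(X)$ gives
$$b(X_i)\le\gamma\big(m_i(X)+|D(X)\cap E_i|\big).$$
Since $b(X)\le\sum_ib(X_i)$, the lemma follows. ∎

*Proof of Main Result 2.* The characterization follows from Proposition 4.2 and the result of [KL85] recalled at the start of Section 4. The first bound is Proposition 4.3. For the second, we may assume that $\gamma$ is finite. By Lemma 6.4, Proposition 4.2 applies to $f=\gamma g$. Lemma 6.3 then gives $\delta(\Lambda)\le2\gamma$. ∎

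*Proof of Corollary 1.1.* The upper bounds are Main Result 2. For $R\ge4$, the lower bounds follow from Main Result 1 with $k=3$, together with Lemma 6.1(2). For $R=3$, they follow by taking a matroid, since $\delta\ge1$ always holds. ∎

### 6.3 A Nearly Exact Greedy Algorithm without Alignment

Fix $R\ge4$ and put $n=R-2$. The alphabet is the disjoint union of three pairs $Q_1,Q_2,Q_3$ and a set $Y$ of $n$ letters. Put $Q=Q_1\cup Q_2\cup Q_3$. Call $S\subseteq Q$ *open* if it is one of the pairs $Q_i$ or has exactly three elements. For $S\subseteq Q$ and $X\subseteq Y$, declare $S\cup X$ feasible in the following cases:

- $X=\varnothing$ and $|S|\le3$;
- $\varnothing\ne X\ne Y$ and $S$ is open;
- $X=Y$ and $S=Q_3$.

**Claim.** *These are the feasible sets of a local poset greedoid of rank $R$.*

*Proof.* Every nonempty feasible set remains feasible after deleting a suitable letter. For exchange, let $S\cup X$ and $S'\cup X'$ be feasible, with the second set larger. An unused letter of $Q$ can be added to any feasible set of size less than $R$ that has at most two letters in $Q$. This settles the case $|S'|>|S|$.

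Otherwise $|X'|>|X|$, so $S'$ is open. If $S$ is not open, then $S$ and $S'$ are distinct pairs, and we add a letter of $S'\setminus S$. If $S$ is open, we add a letter of $X'\setminus X$. This fails only when $|X|=n-1$ and $S\ne Q_3$. In that case $S'=Q_3$ and $|S|=2$, and we add a letter of $Q_3$ instead.

Finally, let $S\cup X$ be a basis. The set $S$ has a unique minimal open subset $O$. The feasible subsets of the basis are those that avoid $Y$ or contain $O$, and this family is closed under union and intersection. ∎

**Claim.** *The greedy ratio is $n/(n-1)=1+\frac1{R-3}$.*

*Proof.* By Lemma 6.1(1), it suffices to consider a run for the indicator of a set $T$.

Suppose the output is $Q_3\cup Y$. If it contains $T$, it is optimal. If not, some letter of $T\cap Q$ was a continuation at every step. Then every chosen letter lies in $T$, and the output is again optimal.

Otherwise the output has three letters in $Q$ and $n-1$ letters in $Y$. Whenever one letter of $Q$ is a continuation, so are all unused letters of $Q$, and the same holds for $Y$. So the run collects
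$$\min\{3,|T\cap Q|\}+\min\{n-1,|T\cap Y|\}$$
letters of $T$, while $b(T)\le\min\{3,|T\cap Q|\}+|T\cap Y|$. The ratio is therefore at most $n/(n-1)$. Equality holds for $T=Y$ and a run that begins with $Q_1$. ∎

*Proof of Main Result 3.* Suppose this greedoid has an aligned representation $\rho$. For $i=1,2$, the maximal feasible subsets of $Q_i\cup Y$ are the sets $Q_i\cup(Y-y)$. They span one flat of rank $R-1$, and their union is $Q_i\cup Y$ because $n\ge2$. By Proposition 4.1, $\rho(Q_i\cup Y)\le R-1$. The set $Q_1\cup Q_2\cup Y$ contains a basis, so submodularity gives
$$\rho(Y)\le2(R-1)-R=n.$$

Fix $y\in Y$. The sets $Q_3$, $Q_3+y$ and $Q_3\cup Y$ are feasible, so
$$1=(\rho/Q_3)(y)\le\rho(\{y\})\le\rho(Y)-\big(\rho/(Q_3+y)\big)(Y-y)\le n-(n-1)=1.$$
Hence the word $y$ is feasible, which is false.

For the second statement, Lemma 6.1(3) shows that a greedy ratio below $1+\frac1{R-2}$ equals one. An aligned representation then exists by [SG24, Theorem 5.2]. ∎

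## Appendix A. Minors of Small Rank

*Proof of Main Result 1, part 2.* Let $\Lambda$ be the greedoid of Section 5.3. Let $\Lambda'$ be the restriction of $\Lambda/\alpha$ to a subalphabet $\Sigma'$, and suppose its rank is less than $k$. Choose a basic word $\beta$ of $\Lambda'$, and let $Z$ and $G$ be the closed sets of $M$ belonging to $\alpha$ and $\alpha\beta$. Then $r_M(G)-r_M(Z)<k$. For every $\beta'\in\Lambda'$, the closed set of $\alpha\beta'$ lies in $G$, since otherwise $(\dagger)$ would extend $\beta$ by a letter of $\beta'$.

For $x\in\Sigma'\cap K(G)$, the members of $\mathcal U_x$ between $Z$ and $G$ have a least element $L_x$. If $x\in P$, it is $\sigma(Z+x)$. If $x=x_J$, then each such member contains one of the sets $\sigma(Z\cup P_u)$ with $u\in J$ and $P_u\subseteq G$. These sets are themselves members, and they are pairwise comparable by Lemma 5.5. For $x\in\Sigma'\setminus K(G)$, put $L_x=Z$. Define the integral polymatroid rank function
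$$\rho(X)=r_M\Big(Z\cup\bigcup_{x\in X}L_x\Big)-r_M(Z).$$

Let $\beta'\in\Lambda'$, and let $Z'$ be the closed set of $\alpha\beta'$. By the choice of $L_y$, a letter $y\in\Sigma'$ is a continuation of $\alpha\beta'$ exactly when $\sigma(Z'\cup L_y)$ covers $Z'$. In that case, this cover is the closed set of $\alpha\beta'y$.

By induction on $|\beta'|$, it follows that $Z'=\sigma\big(Z\cup\bigcup_{x\in\tilde\beta'}L_x\big)$. So $\beta'y\in\Lambda'$ exactly when $(\rho/\tilde\beta')(y)=1$, and $\rho$ represents $\Lambda'$. ∎
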